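# The minimax rate for beta-weighted graphs of minimum degree three, and a correction to maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random graph model of Bolla, Elbanna and Mala, each edge carries an independent beta-distributed weight whose two parameters belong to its endpoints. We determine how accurately all the parameters can be recovered from one weighted graph. Let the graph have $N$ vertices and minimum degree at least three, and let the parameters be bounded away from zero, with no upper bound. Then the local minimax risk for the largest logarithmic error has order $\min\{1,\gamma\}$, where $\gamma$ is the expected maximum of an explicit massive Gaussian free field. For minimum degree two this is false.

Suppose further that the parameters are at least 1 and that the Cramér–Rao variances of their logarithms are uniformly $o(\ln^{-2}N)$. In this range we give a necessary and sufficient condition for uniform consistency of the ML estimate. It fails whenever the average degree is bounded. Subtracting half the sum of the log-parameters from the log-likelihood gives a concave problem whose solution is uniformly consistent throughout the range, with error within a logarithmic factor of the minimax rate.

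**Keywords**: beta-distribution, incidental parameters, minimax risk, digamma function, Gaussian free field

*MSC2020*: 62F12, 62C20, 05C80.

## 1. Introduction

Bolla, Elbanna and Mala [1] proposed a model for directed weighted networks in which the weight of $i\to j$ has the $\mathrm{Beta}(a_i,b_j)$ distribution. They studied the existence, uniqueness and computation of the ML estimate. Its accuracy was illustrated by simulation. Here we ask when the parameters can be estimated at all, how well, and whether maximum likelihood succeeds. We allow the set of observed pairs to be sparse and irregular.

For related exponential families on complete graphs, uniform consistency was proved in [2, 10, 19], for bounded or slowly growing parameters. On general graphs, the Laplacian and its effective resistances govern the error in linear models [12] and in the Bradley–Terry model [3]. Recent uniform bounds for the latter [9, 20] require a spectral gap, and hence a number of observations per vertex, of at least logarithmic order.

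The beta model has an additional feature. For large $a,b$, the logit of a $\mathrm{Beta}(a,b)$ variable has mean about $\ln a-\ln b$ and variance about $1/a+1/b$. The means determine only ratios of parameters. Their size must be read from the noise, at every place in the graph, after as many means have been fitted as there are vertices. This is an incidental parameter problem in the sense of Neyman and Scott [14], except that the same parameters determine both the means and the variances.

We show that, for parameters bounded away from zero, three edges at every vertex leave enough residual noise to attain the order of accuracy suggested by the Fisher information. Two edges do not. No expansion, regularity or upper bound on the parameters is needed.

Several ideas have earlier forms. Variances are estimated from residuals in restricted maximum likelihood [15] and, for linear network models, in [13]. Our correction is in the spirit of Firth [5] and of the corrections for large two-way arrays in [11]. Linearization by an electrical network is used in [3, 9]. Our energy norm is a discrete analogue of the BMO norm used for quadratic equations in [18], and the lower bound adapts the integration by parts behind the van Trees inequality [6].

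Besides Sudakov's minoration, we need three results from probability.

**Proposition 1** (Theorems 2.2.23 and 2.4.1 of [17]). *Let $d_1,d_2$ be metrics on a finite set, and let $(X_t)$ be a centered process with*
$$\mathbb P(|X_s-X_t|\ge x)\le 2\exp\big(-\min\{x^2/d_2(s,t)^2,\ x/d_1(s,t)\}\big).$$
*Then $\mathbb E\max_{s,t}|X_s-X_t|\le C(\gamma_1(d_1)+\gamma_2(d_2))$. Here $\gamma_\alpha(d)=\inf\max_t\sum_{n\ge0}2^{n/\alpha}\operatorname{diam}_dA_n(t)$, the infimum being over admissible sequences of partitions. If $d_2$ is the $L^2$-distance of a centered Gaussian process $\zeta$, then $\gamma_2(d_2)\le C\,\mathbb E\max_t\zeta_t$.*

**Proposition 2** ([16]). *Let $X$ be a sequence of independent standard exponential variables, and let $\mathbb P(X\in\mathcal A)\ge1/2$. For $p\ge1$, with probability at least $1-2e^{-p}$,*
$$X\in\mathcal A+CpB_1+C\sqrt p\,B_2,$$
*where $B_1,B_2$ are the unit balls of $\ell_1,\ell_2$. In particular, a function of $X$ that is 1-Lipschitz for $\ell_2$ has variance at most $C$.*

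This follows from the two-sided exponential case in [16] by taking absolute values.

**Proposition 3** (Proposition 1.1 of [8]). *Let $\eta$ have independent centered coordinates with $\mathbb Ee^{|\eta_i|/\sigma}\le2$, and let $M$ be symmetric. For $p\ge1$, with probability at least $1-Ce^{-p}$,*
$$|\eta^TM\eta-\mathbb E\eta^TM\eta|\le C\sigma^2\big(\sqrt p\,\|M\|_{\rm HS}+p^2\|M\|_{\rm op}\big).$$

The same bound holds if $\eta$ consists of independent blocks of size two. Indeed, diagonalizing the diagonal blocks of $M$ gives two forms in independent scalars. Decoupling [4] reduces the remaining part to four such forms.

Section 2 gives the minimax rate and shows that the degree condition cannot be lowered. Section 3 treats the corrected and the ordinary likelihood equations, and Section 4 applies the results to several families of graphs. Appendices A and B contain facts about the digamma function and the information matrix. Theorem 1 is proved in Appendix C.

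## 2. The model on an arbitrary graph

Let $G=(V,E)$ be a simple graph on $N$ vertices, with degrees $d_u\ge1$ and vertex parameters $\theta_u>0$. Independently for each edge $uv$, we observe $w_{uv}\sim\mathrm{Beta}(\theta_u,\theta_v)$, and we put $w_{vu}=1-w_{uv}$.

A directed graph is represented by a bipartite $G$, with a sender vertex of parameter $a_i$ and a receiver vertex of parameter $b_i$ for each $i$. The degrees of $G$ are then the out- and in-degrees. The model of [1] corresponds to $K_{n,n}$ minus a perfect matching.

Products, functions and inequalities of vectors are coordinatewise. We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. Edges are oriented arbitrarily, and $\nabla_ey=y_u-y_v$ for $e=uv$. The constants $c,C>0$, and those in $\asymp$, depend only on a lower bound $\kappa>0$ for the parameters.

With $Z(\theta)=\sum_{uv\in E}\ln B(\theta_u,\theta_v)$, the log-likelihood is
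$$\ell(\theta)=\sum_u(\theta_u-1)\sum_{v\sim u}\ln w_{uv}-Z(\theta).$$
The score with respect to $\ln\theta$ is
$$\xi_u(\theta)=\theta_u\sum_{v\sim u}\big[\ln w_{uv}-\psi(\theta_u)+\psi(\theta_u+\theta_v)\big],$$
where $\psi$ is the digamma function. Its covariance is the Fisher information $I(\theta)$.

Put $\phi(x)=x\psi'(x)$ and $p_{uv}=\theta_u/(\theta_u+\theta_v)$. An edge with $\theta_u=a$, $\theta_v=b$, $y_u=s$, $y_v=t$ contributes to $\langle y,I(\theta)y\rangle$ the amount
$$a^2\psi'(a)s^2+b^2\psi'(b)t^2-\psi'(a+b)(as+bt)^2=ab\psi'(a+b)(s-t)^2+m_{uv}s^2+m_{vu}t^2,\tag{1}$$
where $m_{uv}=a[\phi(a)-\phi(a+b)]$. By Lemma 1 of Appendix A, $\frac12p_{vu}\le m_{uv}\le p_{vu}$. For $a,b\ge\kappa/4$, the same lemma shows that (1) is comparable to
$$\min(a,b)(s-t)^2+s^2+t^2.\tag{2}$$

Call $H=L+\operatorname{diag}(m)$ a *network matrix* if $\langle y,Ly\rangle=\sum_ek_e(\nabla_ey)^2$, with conductances $k_e>0$ and masses $m_u>0$. Its *free field* is $\zeta\sim\mathcal N(0,H^{-1})$. We set
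$$\gamma=\mathbb E\|\zeta\|,\qquad \rho_u=\mathbb E\zeta_u^2,\qquad \rho=\max_u\rho_u,\qquad R_{uv}=\mathbb E(\zeta_u-\zeta_v)^2.$$
Note that $\rho\le2\gamma^2$. For a vertex $o$, let $g=g^o$ be the $o$-th column of $H^{-1}$, and put
$$\bar g_{uv}=\tfrac12(g_u+g_v),\qquad \mathcal E_o(y)=\sum_e\bar g_ek_e(\nabla_ey)^2.$$

By (1), $I(\theta)$ is a network matrix. By (2), it is comparable, as a quadratic form, to the network matrix $H_\theta$ with
$$k_{uv}=\min(\theta_u,\theta_v),\qquad m_u=d_u.$$
Comparable matrices have comparable $\rho$ and, by Jensen's inequality, comparable $\gamma$. Either matrix may therefore be used to define $\gamma(\theta)$ below.

Let $\mathcal B=\{\theta:\theta^0/2\le\theta\le2\theta^0\}$. The *local minimax risk* at $\theta^0$ is
$$\mathcal R(\theta^0)=\inf_{\tilde\theta}\ \sup_{\theta\in\mathcal B}\ \mathbb E_\theta\|\ln\tilde\theta-\ln\theta\|.$$

**Theorem 1.** *If all degrees of $G$ are at least 3 and $\theta^0\ge\kappa$, then*
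$$c\min\{1,\gamma(\theta^0)\}\le\mathcal R(\theta^0)\le C\min\{1,\gamma(\theta^0)\}.$$
*In particular, along any sequence of such models with $\kappa$ fixed, uniformly consistent estimation on $\mathcal B$ is possible if and only if $\gamma(\theta^0)\to0$.*

The proof is in Appendix C. The estimate constructed there uses $\theta^0$; one that needs no such knowledge is given in Section 3.

**Proposition 4.** *Let $G$ be a cycle of length $N$, and let $\theta^0=K\mathbf 1$. As $K\to\infty$, we have $\limsup\gamma(\theta^0)\le C/\sqrt N$, but $\liminf\mathcal R(\theta^0)\ge c$, with $c$ independent of $N$. Thus Theorem 1 fails for minimum degree 2.*

**Proof.** The first claim follows from $H_{\theta^0}^{-1}\to\mathbf 1\mathbf 1^T/(2N)$.

Put $Y_{uv}=\ln(w_{uv}/w_{vu})$, and let $\theta=\beta Ke^{x/\sqrt K}$ with $\beta>0$ and $x\in\mathbb R^V$ fixed. By Stirling's formula and Scheffé's lemma, $\sqrt K\,Y$ converges in total variation to $\mathcal N(\nabla x,(2/\beta)\mathrm{Id})$.

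Compare two hypotheses. In the first, $\beta=1$ and $x=0$. In the second, $\beta=3/2$, and $x$ is a centered Gaussian vector such that $\nabla x$ has covariance $2/3$ times the orthogonal projection onto the space of gradients. The two limit laws agree on that space. On its one-dimensional complement they have variances $2$ and $4/3$. Their total variation distance is therefore a constant less than 1. Under the second hypothesis, $\theta/K\to\frac32\mathbf 1$ in probability, so $\theta\in\mathcal B$ with probability tending to one. Le Cam's two-hypothesis bound gives the claim. $\square$

## 3. Corrected likelihood equations

Define $\theta^*$ as the maximizer over $[\frac12,\infty)^V$ of
$$\ell^*(\theta)=\ell(\theta)-\frac12\sum_u\ln\theta_u.$$
For a directed graph, the equations for a stationary point are
$$\sum_{j:\,i\to j}\big[\ln w_{ij}-\psi(a_i)+\psi(a_i+b_j)\big]=\frac1{2a_i},$$
$$\sum_{i:\,i\to j}\big[\ln(1-w_{ij})-\psi(b_j)+\psi(a_i+b_j)\big]=\frac1{2b_j}.$$

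In this section $\theta$ is the true parameter and $H=I(\theta)$. Put
$$\Lambda=\ln N,\qquad \varepsilon=\sqrt{\rho\Lambda}+\rho\Lambda^2,\qquad \tau=\|H^{-1}\mathbf 1\|.$$

**Theorem 2.** *Let all degrees be at least 3. Then $\ell^*$ is strictly concave on $[\frac12,\infty)^V$. There are absolute constants $\varepsilon_0\in(0,1)$ and $C$ such that, if $\theta\ge1$ and $\varepsilon\le\varepsilon_0$, then with probability at least $1-N^{-2}$ the maximizer exists, is a stationary point, and satisfies*
$$\|\ln\theta^*-\ln\theta\|\le C\varepsilon.$$

Under these assumptions $\varepsilon\le C\gamma\ln N$. If also $\rho\Lambda^3\le1$, then $\varepsilon\le C\gamma\sqrt{\ln N}$.

We begin with deterministic estimates, assuming that all degrees are at least 3. Put
$$[f]=\big\|H^{-1}|f|\big\|,\qquad \mathcal E(y)=\max_o\mathcal E_o(y).$$
For any $\theta\ge\frac12$, Lemma 2 supplies a vector $\frac12\le h\le1$ with $Hh\ge\frac29dh\ge\frac23h$. The matrix $H^{-1}$ has nonnegative entries, so $H^{-1}h\le\frac32h$, and its spectral radius is at most $\frac32$. Using a Neumann series for the last bound, we obtain
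$$H\succeq\tfrac23\mathrm{Id},\qquad [d]\le9,\qquad \tau\le\frac9{\min_u d_u}\le3,\qquad \|(H-\tfrac12\mathrm{Id})^{-1}f\|\le8\|H^{-1}f\|.\tag{3}$$

For $\|x\|\le1$, Lemma 3 gives the expansion
$$\theta\,(\nabla\ell)(\theta e^x)=\xi-Hx+Q(x,x)+r(x),\tag{4}$$
where $\xi=\xi(\theta)$ and
$$Q(x,y)_u=\frac12\sum_{v\sim u}p_{uv}k_{uv}(x_u-x_v)(y_u-y_v).$$
Lemma 4(d), the Cauchy–Schwarz inequality, and Lemma 3 with (3) give, respectively,
$$\begin{gathered}\mathcal E(y)\le\|y\|\,[Hy],\qquad [Q(x,y)]\le\sqrt{\mathcal E(x)\mathcal E(y)},\\ [r(x+y)]\le C\big(\|x\|\mathcal E(x)+\|y\|\mathcal E(y)+\|x+y\|^2\big).\end{gathered}\tag{5}$$

For $e=uv$, put $x_e^\dagger=p_{vu}x_u+p_{uv}x_v$. The product rule
$$\nabla_e(gx)=(p_{uv}g_u+p_{vu}g_v)\nabla_ex+x_e^\dagger\nabla_eg$$
yields
$$2\langle g,Q(x,y)\rangle=\langle gx,Ly\rangle-\sum_ek_ex_e^\dagger\,\nabla_eg\,\nabla_ey.\tag{6}$$
Since $\rho\le\frac32$ and $\sum_um_u\le|E|\le N^2/2$, Lemma 4(e) gives, for $g=g^o$ and any numbers $f_e$,
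$$\sum_ek_e|\nabla_eg|\,|f_e|\le\Big(2\Lambda\sum_e\bar g_ek_ef_e^2\Big)^{1/2}.\tag{7}$$

The next proposition explains the coefficient $\frac12$ in the correction.

**Proposition 5.** *Let all degrees be at least 3, $\theta\ge1$ and $\varepsilon\le1$. With probability at least $1-N^{-2}$, the vector $z=H^{-1}\xi$ satisfies*
$$\|z\|\le C\sqrt{\rho\Lambda},\qquad \mathcal E(z)\le\tau+C\varepsilon,\qquad \big\|H^{-1}\big(Q(z,z)-\tfrac12\mathbf 1\big)\big\|\le C\varepsilon.\tag{8}$$

**Proof.** The first bound follows from Lemma 5 and a union bound.

Fix $o$. Since $z$ has covariance $H^{-1}$, Lemma 4(d) gives
$$\mathbb E\,\mathcal E_o(z)=\sum_e\bar g_ek_eR_e\le\tau.$$
Moreover, $\mathbb E\,z_u(Lz)_u=1-m_u\rho_u$ and $|\mathbb E\,z_e^\dagger\nabla_ez|\le\sqrt{\rho R_e}$. By (6), (7) and $\sum_um_ug_u=1$,
$$\big|2\,\mathbb E\langle g,Q(z,z)\rangle-\langle g,\mathbf 1\rangle\big|\le\rho+\sqrt{2\rho\Lambda\tau}\le C\varepsilon.$$

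It remains to bound the fluctuations. Standardize the two-dimensional score of each edge to have identity covariance. This gives $\xi=W\eta$, where $WW^T=H$ and $\eta$ has independent blocks. By (2), the information matrix of one edge is at least $c\,\mathrm{Id}$. Hence the bound (12) of Lemma 5, applied to that edge, shows that $\mathbb Ee^{|\eta_i|/C}\le2$.

Now
$$0\le\langle g,Q(z,z)\rangle\le\mathcal E_o(z)\le\rho\langle z,Hz\rangle\le\rho|\eta|_2^2.$$
Both $\langle g,Q(z,z)\rangle$ and $\mathcal E_o(z)$ are thus positive semidefinite forms in $\eta$, with operator norm at most $\rho$ and trace at most 3. Their Hilbert–Schmidt norms are at most $\sqrt{3\rho}$. Apply Proposition 3 with $p=C\Lambda$, and take a union bound over $o$. $\square$

**Proof of Theorem 2.** The Hessian of $\ell^*$ at any $\theta'\ge\frac12$ is congruent to $\frac12\mathrm{Id}-I(\theta')$, which is negative definite by (3). It therefore suffices to find a stationary point close to $\theta$ on the event (8).

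Put $\tilde z=H^{-1}(Q(z,z)-\frac12\mathbf 1)$. By (5) and (8),
$$\|\tilde z\|\le C\varepsilon,\qquad [H\tilde z]\le C,\qquad \mathcal E(\tilde z)\le C\varepsilon.$$
Write $x=z+\tilde y$, where $\tilde y=\tilde z+y$. By (4), $\theta e^x$ is stationary exactly when $(H-\frac12\mathrm{Id})y=F(y)$, where
$$F(y)=2Q(z,\tilde y)+Q(\tilde y,\tilde y)+r(x)+\tfrac12(z+\tilde z)+\tfrac12(1-x-e^{-x}).$$

Consider the compact convex set
$$\mathcal K=\{y:\ \|y\|\le M\varepsilon,\ \mathcal E(y)\le\varepsilon,\ [Hy]\le1\}.$$
We will choose $M\ge1$ first, and then $\varepsilon_0$ so small that $M^2\varepsilon\le1$ and $\|x\|\le\frac12$ on $\mathcal K$. The constants below do not depend on $M$.

For $y\in\mathcal K$ we have $\mathcal E(\tilde y)\le C\varepsilon$ and $[L\tilde y]\le[H\tilde y]+\|\tilde y\|\le C$. By (5), the first term of $F(y)$ has $[\,\cdot\,]$-norm at most $C\sqrt\varepsilon$, and all other terms have $[\,\cdot\,]$-norm at most $C\varepsilon$. For the first term, (6) and (7) also give
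$$\|H^{-1}Q(z,\tilde y)\|\le\|z\|\Big([L\tilde y]+\sqrt{2\Lambda\mathcal E(\tilde y)}\Big)\le C\sqrt{\rho\Lambda}+C\sqrt{\rho\Lambda^2\varepsilon}\le C\varepsilon.$$

By (3), $y'=(H-\frac12\mathrm{Id})^{-1}F(y)$ satisfies $\|y'\|\le C\varepsilon$. Take $M$ at least this constant. Then, for small $\varepsilon_0$,
$$[Hy']\le[F(y)]+\tfrac32\|y'\|\le C\sqrt\varepsilon\le1,\qquad \mathcal E(y')\le\|y'\|\,[Hy']\le C\varepsilon^{3/2}\le\varepsilon.$$
So the continuous map $y\mapsto y'$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $\|x\|\le C\varepsilon$ and $\theta e^x>\frac12$. $\square$

Without the correction, the quadratic term of (4) produces a systematic error.

**Theorem 3.** *Let all degrees be at least 3, $\theta\ge1$ and $\varepsilon\le\varepsilon_0$. With probability at least $1-N^{-2}$, the following hold for the ML estimate $\hat\theta$.*

*(a) If $\hat\theta$ exists, then $\|\ln\hat\theta-\ln\theta\|\ge c\tau-\varepsilon$.*

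*(b) If $\tau+\varepsilon\le c$, then $\hat\theta$ exists and $\|\ln\hat\theta-\ln\theta\|\le C(\tau+\varepsilon)$.*

*Consequently, when $N\to\infty$ and $\rho\ln^2N\to0$, the ML estimate is uniformly consistent if and only if $\tau\to0$. Moreover, $N/|E|\le\tau\le9/\min_ud_u$.*

**Proof.** Work on the event (8). For $x=z+y$ with $\|x\|\le1$, the ML equations at $\theta e^x$ read
$$Hy=Q(x,x)+r(x),\tag{9}$$
and by (5),
$$[Q(x,x)+r(x)]\le C\big(\tau+\varepsilon+\mathcal E(y)+\|x\|^2\big).\tag{10}$$

(a) Suppose that a solution has $\|x\|\le\delta\tau$, and that $\varepsilon\le\delta\tau$, where $\delta$ is a small absolute constant. Then $\|y\|\le C\delta\tau$. By (5), (10) and $\tau\le3$, we get $\mathcal E(y)\le C\delta(\tau+\mathcal E(y))$, so $\mathcal E(y)\le C\delta\tau$. It follows that
$$[2Q(z,y)+Q(y,y)+r(x)]\le C\sqrt\delta\,\tau.$$
Now (8) and (9) imply
$$\tau/2\le\|H^{-1}Q(z,z)\|+C\varepsilon\le C\sqrt\delta\,\tau,$$
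which is impossible for small $\delta$. Hence $\|x\|\ge\delta\tau-\varepsilon$.

(b) Put $t=\tau+\varepsilon$, and consider the set $\{y:\|y\|\le Mt,\ \mathcal E(y)\le t\}$, with $M^2t$ small. By (10) and (5), $y'=H^{-1}(Q(x,x)+r(x))$ satisfies $\|y'\|\le Ct$ and $\mathcal E(y')\le Ct^2$. For suitable $M$ and small $t$, Brouwer's theorem gives a solution of (9) in this set. It yields the ML estimate because $\ell$ is strictly concave.

Finally, $N=\langle m,H^{-1}\mathbf 1\rangle\le\tau|E|$. The upper bound on $\tau$ is in (3). $\square$

Theorems 2 and 3 also hold for $\theta\ge\kappa$, provided all degrees are at least $6+3/\kappa$ and $\ell^*$ is maximized over $[\kappa/2,\infty)^V$. The constants, including the 9 in (3) and in Theorem 3, then depend on $\kappa$. The proofs are the same, using the second part of Lemma 2 to obtain (3).

## 4. Applications

**The complete directed graph.** In the model of [1] all degrees equal $n-1$, so $\rho$ and $\tau$ are $O(1/n)$. Fix $\kappa>0$. For large $n$, both $\hat\theta$ and $\theta^*$ estimate all the $a_i$ and $b_j$ with relative error $O(\sqrt{\ln n/n})$, with probability $1-O(n^{-2})$. This holds uniformly on $[\kappa,\infty)^{2n}$. The absence of an upper bound matters for data such as the migration table of [1], whose fitted values range from about $0.18$ to more than $10^5$.

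**Regular expanders.** Let $G$ be $d$-regular, $d\ge3$, with second adjacency eigenvalue at most $(1-\alpha)d$ for a fixed $\alpha>0$. Let the parameters lie in $[K,4K]$, where $K\ge1$. If $J$ is the projection onto the constants, then $H_\theta$ is comparable to $dK(\mathrm{Id}-J)+dJ$. With constants depending on $\alpha$,
$$\gamma\asymp\sqrt{\frac{\ln N}{dK}}+\frac1{\sqrt{dN}},\qquad \rho\asymp\frac1{dK}+\frac1{dN},\qquad \tau\asymp\frac1d.$$
As $N\to\infty$, uniformly consistent estimation on $[K,4K]^V$ is therefore possible exactly when $dK/\ln N\to\infty$. If $K\le N$ and $dK\ge\ln^3N$, the error bound for $\theta^*$ has the minimax order. For example, when $d=3$ and $K=\ln^3N$, its error is $O(1/\ln N)$, whereas the ML estimate is inconsistent.

**Graphs without expansion.** Let $G$ be connected, with minimum degree at least 3, and let $\theta\ge K\ge1$. Every vertex $o$ lies in a connected set of $s=\min\{N,\lceil\sqrt K\rceil\}$ vertices. Comparing $y_o$ with the coordinate of smallest modulus in this set gives
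$$y_o^2\le2(1/s+s/K)\langle y,H_\theta y\rangle.$$
Hence $\rho\le C(K^{-1/2}+N^{-1})$. So $\theta^*$ is uniformly consistent along every growing sequence of such graphs with $\min_u\theta_u/\ln^4N\to\infty$. This includes cubic graphs, which have only three observations for every two parameters.

## Appendix

### A. Properties of the digamma function

**Lemma 1.** *For $x>0$, the function $\phi(x)=x\psi'(x)$ satisfies*
$$\frac1{2x}\le\phi(x)-1\le\frac1x,\qquad \frac1{2x^2}\le-\phi'(x)\le\frac1{x^2}.$$

**Proof.** We have $\psi'(x)=\int_0^\infty f(t)e^{-xt}dt$, where $f(t)=t/(1-e^{-t})$. Here $f(0)=1$ and $\frac12\le f'\le1$. Integration by parts gives $\phi(x)=1+\int_0^\infty f'(t)e^{-xt}dt$, and both claims follow. $\square$

**Lemma 2.** *If $\theta\ge\frac12$ and $h=1-1/(4\theta)$, then $I(\theta)h\ge\frac29dh$. If $\theta\ge\kappa/2$, $\alpha=\kappa/(8\kappa+4)$ and $h=1-\alpha/\theta$, then $I(\theta)h\ge\alpha dh$. In both cases $\frac12\le h\le1$.*

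**Proof.** Let $a=\theta_u$ and $b=\theta_v$. In the first case, the edge $uv$ contributes to $(Ih)_u$ the amount
$$a^2\psi'(a)h_u-a(a+b-\tfrac12)\psi'(a+b).$$
For $x>\frac12$,
$$\psi'(x)\le\sum_{j\ge0}\frac1{(x+j)^2-\frac14}=\frac1{x-\frac12}.$$
So the contribution is at least $h_u(a^2\psi'(a)-a/h_u)$. By Lemma 1,
$$a^2\psi'(a)=1+a^2\psi'(a+1)\ge a+\frac12+\frac1{2(a+1)^2},\qquad\text{while}\qquad \frac a{h_u}=a+\frac14+\frac1{4(4a-1)}.$$
It remains to check that $\frac1{4(4a-1)}-\frac1{2(a+1)^2}\le\frac1{36}$. This is clear for $a\ge\frac{13}2$. On $[\frac12,\frac{13}2]$ we have $4(a+1)^2\le9(4a-1)$, so the difference is at most $\frac1{36(4a-1)}\le\frac1{36}$.

In the second case the contribution is
$$m_{uv}h_u+\alpha\phi(a+b)(p_{uv}-p_{vu})\ge\alpha p_{uv}+\big(\tfrac14-\alpha(1+1/\kappa)\big)p_{vu}=\alpha.\qquad\square$$

**Lemma 3.** *For $\|x\|\le1$, the expansion (4) holds with*
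$$|r(x)_u|\le C\sum_{v\sim u}\big(k_{uv}|x_u-x_v|^3+\|x\|^2\big).$$

**Proof.** The constant and linear terms are $\xi$ and $-Hx$ by definition. Put $a=\theta_u$, $b=\theta_v$, $s=x_u$, $t=x_v$ and $\chi=\psi-\ln$. Up to an additive constant, the edge $uv$ contributes to coordinate $u$
$$a\ln(p_{uv}+p_{vu}e^{t-s})+a\big[\chi(ae^s+be^t)-\chi(ae^s)\big].$$
The first summand has quadratic term $\frac12ap_{uv}p_{vu}(s-t)^2$ and remainder $O(ap_{vu}|s-t|^3)$. By Lemma 1, $0\le k_{uv}-ap_{vu}\le\frac14$. The same lemma bounds the first two derivatives of $y\mapsto\chi(e^y)$ in modulus by $e^{-y}$. Hence the second summand has uniformly bounded second derivatives for $|s|,|t|\le1$. $\square$

We also use a consequence of the Weierstrass product, see [7]. If $\Gamma_a$ is gamma-distributed with shape $a$ and the $X_j$ are independent standard exponentials, then
$$\ln\Gamma_a-\psi(a)\overset d=\sum_{j\ge0}\frac{1-X_j}{a+j}.\tag{11}$$

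### B. Considerations on the information matrix

**Lemma 4.** *For any network matrix, with $g=g^o$, the following hold.*

*(a) $0\le g\le\rho_o$, and $\pi^o=mg^o$ is a probability vector.*

*(b) The vector $\varphi=g^u-g^v$ satisfies $\varphi_v\le0\le\varphi_u$ and $\|\varphi\|\le\varphi_u-\varphi_v=R_{uv}$. For every edge, $k_eR_e\le1$.*

*(c) If $R_{uo}\le\rho_o/2$, then $\pi^o\le2\pi^u$.*

*(d) $\mathcal E_o(y)\le\langle gy,Hy\rangle$ for all $y$, and $\sum_e\bar g_ek_eR_e\le\sum_ug_u$.*

*(e) $\sum_ek_e(\nabla_eg)^2/\bar g_e\le\ln(\rho_o\sum_um_u)$, where $e$ runs over the component of $o$.*

The second bound in (d) is a weighted form of Foster's resistance identity; a related identity is used in [9].

**Proof.** At a positive maximum of a vector $y$ we have $Hy>0$, and at a negative minimum we have $Hy<0$. Together with $H\mathbf 1=m$, this gives (a) and the first part of (b). Also $k_eR_e^2\le\langle\varphi,H\varphi\rangle=R_e$.

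For (c), the vector $y=2g^u-g^o$ has $Hy\ge0$ off $o$, and $y_o\ge\rho_o-2R_{uo}\ge0$ by (b). So it has no negative minimum.

For (d), pair $g$ with the identity
$$(H(y^2))_u=2y_u(Hy)_u-\sum_{v\sim u}k_{uv}(y_u-y_v)^2-m_uy_u^2.$$
This gives $2\langle gy,Hy\rangle=y_o^2+2\mathcal E_o(y)+\langle\pi^o,y^2\rangle$. The second claim follows by putting $y=\zeta$ and taking expectations.

For (e), $g$ is positive on the component of $o$. The logarithmic mean is at most the arithmetic mean, so the sum is at most
$$\langle\ln g,Lg\rangle=\ln\rho_o+\sum_u\pi_u^o\ln(1/g_u).$$
Jensen's inequality finishes the proof. $\square$

**Lemma 5.** *Let $H$ be a network matrix, and let a centered random vector $\xi$ satisfy*
$$\ln\mathbb Ee^{\langle f,\xi\rangle}\le C\langle f,Hf\rangle\qquad\text{whenever }\|f\|\le c.\tag{12}$$
*Then $z=H^{-1}\xi$ satisfies*
$$\mathbb P(|z_u|\ge t)\le2e^{-c\min(t^2,t)/\rho_u},\qquad \mathbb E\|z\|\le C(\gamma+\gamma^2).$$
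*Condition (12) holds for the score $\xi(\theta)$ if $\theta\ge\kappa/2$ and $H$ is comparable to $I(\theta)$.*

**Proof.** Add an index $\partial$ with $g^\partial=0$ and $z_\partial=\zeta_\partial=0$. Put $d_1(u,v)=\|g^u-g^v\|$ and $d_2(u,v)=\sqrt{R_{uv}}$. Apply (12) to multiples of $g^u-g^v$. Chernoff's bound then gives the hypothesis of Proposition 1, up to constants. By Lemma 4, $d_1\le d_2^2$. This proves the tail bound. It also gives $\gamma_1(d_1)\le\gamma_2(d_2)^2$, and hence the bound on the expectation.

For the score, the left side of (12) is
$$Z(\theta+\theta f)-Z(\theta)-\langle\nabla Z(\theta),\theta f\rangle=\int_0^1(1-t)\,\langle f_t,I(\theta+t\theta f)f_t\rangle\,dt,$$
where $f_t=f/(1+tf)$. If $\|f\|\le\frac12$, then $|f_t|\le2|f|$ and $|\nabla_ef_t|\le4|\nabla_ef|$. Now use (2). $\square$

### C. Proof of Theorem 1

Throughout, $H=H_{\theta^0}$, so that $m=d$ and $k_e\ge\kappa$.

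#### Lower bound

Put $b=\ln2$, $s=\min\{\gamma,b/4\}$ and $\Sigma=(s/\gamma)^2H^{-1}$. A vector $\zeta'\sim\mathcal N(0,\Sigma)$ has $\mathbb E\|\zeta'\|=s$, and the entries of $\Sigma$ lie in $[0,2s^2]$.

Let $\theta=\theta^0e^x$. Give $x$ the prior density $q$ proportional to the density of $\zeta'$ times $(b-\|x\|)_+^2$. The normalizing constant is at least $(3b/4)^2$, by Jensen's inequality. Therefore $\mathbb E\|x\|\le Cs$ and $\mathbb E(b-\|x\|)^{-1}\le C$. Almost everywhere on the support of $q$,
$$\|\Sigma\nabla\ln q(x)\|\le\|x\|+\frac{4s^2}{b-\|x\|}.$$
By Lemma 5, the joint score $S=\nabla\ln q(x)+\xi(\theta^0e^x)$ thus satisfies $\mathbb E\|\Sigma S\|\le Cs$.

Let $\tilde x$ be any estimate with finite Bayes risk, and put $D=x-\tilde x$. The function $f_t(y)=\mathbb E\|y+\sqrt{2t}\,\zeta'\|$ solves $\partial_tf_t=\operatorname{div}(\Sigma\nabla f_t)$, and its gradient has $\ell_1$-norm at most 1. Since $q$ vanishes on the boundary of its support, integration by parts in $x$ gives
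$$\frac d{dt}\mathbb Ef_t(D)=-\mathbb E\langle\nabla f_t(D),\Sigma S\rangle\le Cs.$$
Consequently,
$$\sqrt{2t}\,s-\mathbb E\|D\|\le\mathbb Ef_t(D)\le\mathbb E\|D\|+Cts.$$
A small constant $t$ gives $\mathbb E\|D\|\ge cs$.

#### Upper bound

The estimate $\theta^0$ has risk at most $\ln2$, so we may assume that $\gamma$ is below a small constant.

*Step 1: the estimate.* Define $(Ay)_e=\sqrt{k_e}\,\nabla_ey$, so that $L=A^TA$. Put
$$P=\mathrm{Id}-AH^{-1}A^T,\qquad \Pi=H^{-1}\operatorname{diag}(d).$$
Then $0\preceq P\preceq\mathrm{Id}$, $PA=A\Pi$, and the rows of $\Pi$ are the $\pi^o$. For a candidate $\theta\in\mathcal B$ and $e=uv$, let
$$\eta_e(\theta)=\sqrt{k_e}\Big(\ln\frac{w_{uv}}{w_{vu}}-\psi(\theta_u)+\psi(\theta_v)\Big),\qquad z(\theta)=H^{-1}A^T\eta(\theta).$$
Under $\mathbb P_\theta$, each $\eta_e(\theta)$ is $\sqrt{k_e}$ times a difference of two independent series (11). These variables are independent and centered, with variances at most $C$.

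We measure the size of the residuals near $o$ by
$$T_o(\theta)=\sum_e\bar g_e\cos\big(\lambda(P\eta(\theta))_e\big),\qquad t_o(\theta)=\mathbb E_\theta T_o(\theta),$$
where $g=g^o$ and $\lambda\in(0,1]$ is a small constant. By Lemma 4(a), $\sum_e\bar g_e=\frac12$ and $|\bar g|_2^2\le\rho_o$.

Choose vertices $o_1,o_2,\dots$ successively. Take for $o_i$ an uncovered vertex with the largest $\rho_{o_i}$, and let it cover all $u$ with $R_{uo_i}\le\rho_{o_i}/2$. Stop when every vertex is covered. Any two of $o_1,\dots,o_i$ have $R>\rho_{o_i}/2$. Sudakov's minoration, together with $\rho\le2\gamma^2$, gives
$$\rho_{o_i}\ln(i+1)\le C\gamma^2.\tag{13}$$
Our estimate $\tilde\theta$ is a measurable minimizer over $\mathcal B$ of the continuous function
$$\Delta(\theta)=\max\Big\{\|z(\theta)\|,\ \max_i|T_{o_i}(\theta)-t_{o_i}(\theta)|\Big\}.$$

*Step 2: a fixed fraction of the noise survives.* Put $\omega_f=\sum_e\bar g_eP_{ef}^2$. We claim that
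$$\omega_f\le6\bar g_f,\qquad \sum_f\omega_f\ge\frac1{18}.\tag{14}$$
For $f=uv$, the $f$-th column of $\mathrm{Id}-P$ is $\sqrt{k_f}\,A\varphi$, where $\varphi=g^u-g^v$. By Lemma 4(b) and (d),
$$\omega_f\le2\bar g_f+2k_f\mathcal E_o(\varphi)\le2\bar g_f+2k_f(g_u\varphi_u-g_v\varphi_v)\le2\bar g_f+4\bar g_fk_fR_f\le6\bar g_f.$$
Next, $P_{ee}=1-k_eR_e$. Since $\sum_ud_ug_u=1$ and every degree is at least 3, Lemma 4(d) gives
$$\sum_e\bar g_eP_{ee}\ge\frac12-\sum_ug_u\ge\frac12-\frac13=\frac16.$$
By Cauchy–Schwarz, $\sum_f\omega_f\ge\sum_e\bar g_eP_{ee}^2\ge\frac1{18}$. This is the only use of the degree condition.

*Step 3: $t_o$ detects the size of the parameters.* The characteristic function of (11) at $s$ is $\Gamma(a+is)e^{-is\psi(a)}/\Gamma(a)$. Its logarithmic derivative in $a$ is
$$\psi(a+is)-\psi(a)-is\psi'(a)=\sum_{j\ge0}\frac{s^2}{(a+j)^2(a+j+is)}.$$
Now $\mathbb E_\theta\exp(i\lambda(P\eta)_e)$ is a product of such characteristic functions, with $a=\theta_u$ and $s=\pm\lambda\sqrt{k_f}P_{ef}$ for $u\in f$. In each factor $|s|\le C\lambda a$. The product equals $1+O(\lambda^2)$, because $(P\eta)_e$ is centered with bounded variance. Also $\sum_j(a+j)^{-3}\asymp a^{-2}$.

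Fix $\lambda$ small enough. Taking real parts, in the coordinates $\mu=\psi(\theta)$ we obtain
$$\frac{\partial t_o}{\partial\mu_u}\asymp\sum_{f\ni u}\omega_f\frac{k_f}{\theta_u}\qquad\text{throughout }\mathcal B.$$
The ratio $k_f/\theta_u$ is at most 2 at both endpoints of $f$, and at least $\frac12$ at one of them. Let $\theta,\theta'\in\mathcal B$ and $y=\psi(\theta')-\psi(\theta)$. Integrating along the segment in the $\mu$-coordinates and using (14), we get
$$t_o(\theta')-t_o(\theta)=\langle\nu,y\rangle,\qquad 0\le\nu_u\le C\sum_{f\ni u}\bar g_f,\qquad \sum_u\nu_u\ge c.\tag{15}$$

*Step 4: two candidates that fit are close.* Suppose that $\Delta(\theta),\Delta(\theta')\le\delta$. We show that $M=\|y\|$ is at most $C\delta$. Exchanging the candidates if necessary, assume that $y_{u_0}=M$ for some $u_0$.

We have $\eta(\theta)-\eta(\theta')=Ay$, so $z(\theta)-z(\theta')=y-\Pi y$. The vector $h=\Pi(M\mathbf 1-y)$ therefore satisfies
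$$0\le h\le2M,\qquad \|h-(M\mathbf 1-y)\|\le2\delta,\qquad h_{u_0}\le2\delta.$$
Let $o$ be a chosen vertex that covers $u_0$. By Lemma 4(c),
$$\langle\pi^o,M\mathbf 1-y\rangle\le2h_{u_0}\le4\delta,\qquad\text{and so}\qquad\langle\pi^o,h\rangle\le6\delta.$$
Since $Hh=d(M\mathbf 1-y)$, Lemma 4(d) gives
$$\mathcal E_o(h)\le\langle\pi^o,h(M\mathbf 1-y)\rangle\le8M\delta.$$

The two residual vectors differ by $PAy=-Ah$. Hence $|T_o(\theta')-T_o(\theta)|\le\sqrt{\mathcal E_o(h)/2}$, and by (15),
$$\langle\nu,y\rangle\le2\delta+2\sqrt{M\delta}.$$
For $f=uv$ we have $\bar g_f(h_u+h_v)\le g_uh_u+g_vh_v+\bar g_f|\nabla_fh|$. Using (15) and $k_f\ge\kappa$, we find
$$\langle\nu,M\mathbf 1-y\rangle\le C\Big(\delta+\langle\pi^o,h\rangle+\sqrt{\mathcal E_o(h)}\Big)\le C(\delta+\sqrt{M\delta}).$$
Adding the last two displays gives $cM\le C(\delta+\sqrt{M\delta})$. Thus $M\le C\delta$.

Since $x\psi'(x)\ge1$, we conclude that for the true parameter $\theta$,
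$$\|\ln\tilde\theta-\ln\theta\|\le C\min\{1,\Delta(\theta)\}.\tag{16}$$

*Step 5: the true parameter fits.* Use (11) to write $\eta=\eta(\theta)$ as an affine function of independent exponentials. Their coefficients in $\langle f,A^T\eta\rangle$ are at most $4\|f\|$ in modulus, and the sum of the squared coefficients is at most $C\langle f,Lf\rangle$. So $A^T\eta$ satisfies (12), and
$$\mathbb E\|z\|\le C\gamma.\tag{17}$$

As a function of the exponentials, $T_o$ is $C\sqrt{\rho_o}$-Lipschitz for $\ell_2$. By Proposition 2 and (17), the event
$$\mathcal A=\{\|z\|\le1,\ |T_o-t_o|\le C\sqrt{\rho_o}\}$$
has probability at least $\frac12$. Apply Proposition 2 to this event. Since $k_e\le2\theta_u$ for $u\in e$, with probability at least $1-2e^{-p}$ we can write $\eta=\eta^0+\eta^1+\eta^2$, where $\eta^0$ comes from a point of $\mathcal A$ and
$$\sum_e\sqrt{k_e}\,|\eta^1_e|\le Cp,\qquad |\eta^2|_2\le C\sqrt p.$$

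Suppose also that $\|z\|\le1$. Then $y=H^{-1}A^T(\eta-\eta^0)$ has $\|y\|\le2$, and
$$|Ay|_2^2\le\langle y,Hy\rangle=\langle Ay,\eta^1+\eta^2\rangle\le Cp+C\sqrt p\,|Ay|_2.$$
Hence $|Ay|_2\le C\sqrt p$. As $P(\eta-\eta^0)=\eta^1+\eta^2-Ay$, we obtain
$$|T_o-t_o|\le C\sqrt{\rho_o}+\sum_e\bar g_e\big(|\eta_e^1|+|\eta_e^2|+|(Ay)_e|\big)\le C\big(\sqrt{\rho_op}+\rho_op\big).$$
The term $\rho_op$ can be dropped, because $|T_o-t_o|\le1$ always. Therefore
$$\mathbb P\big(\|z\|\le1,\ |T_o-t_o|>C\sqrt{\rho_op}\big)\le2e^{-p}\qquad(p\ge1).$$

Use this at $o_i$ with $p=t+2\ln(i+1)$, and sum over $i$. By (13), integration in $t\ge0$ gives
$$\mathbb E\Big[\mathbf 1_{\{\|z\|\le1\}}\max_i|T_{o_i}-t_{o_i}|\Big]\le C\gamma.$$
With (17), this shows that $\mathbb E\min\{1,\Delta(\theta)\}\le C\gamma$. The upper bound follows from (16). $\square$
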